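# Stratification of Hidden Atoms and Decidable Visible Equivalence for Separable Programs with Guarded Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoding in answer set programming is run on many inputs, so a revised encoding should agree with the original on all of them. Hidden atoms make this hard to verify, and existing tools require them to be defined without choices or recursion through negation. We study normal programs with variables, choice rules and constraints, under the restriction of guarded negation and without constants, function symbols or aggregates. We prove that every such program with at most one stable model on each finite input can be effectively rewritten as a stratified program of the same class. Consequently, a program of this class has *enough visible atoms* on all inputs exactly when its hidden part is equivalent to a stratified one, and this property is decidable. Visible equivalence on all finite inputs is decidable whenever one of the two programs has separable stable models or, more generally, subexponentially many stable models with a common visible part. In contrast, equivalence of projected stable models is undecidable even when one of the programs is empty.

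## 1 Introduction

Answer set programming (ASP) separates a problem from its data. The programmer writes one program with variables, called an encoding. A grounder combines it with each input, and a solver searches for stable models (Gelfond and Lifschitz 1988). Encodings are revised many times, and every revision raises the question whether the solutions have changed. Since two versions seldom share their auxiliary predicates, the comparison must ignore them.

Janhunen and Oikarinen (2007) give a verification method for ground programs. Their criterion is *visible equivalence*, which asks for a bijection between stable models that preserves the visible atoms. They translate two programs into a third whose stable models are counter-examples. The translation is correct for programs with *enough visible atoms*, meaning that the hidden part has exactly one stable model however the visible atoms are interpreted. A weaker and more natural condition is *separability*: distinct stable models differ on a visible atom. They observe that this condition does not suffice for their method. Their tool recognizes enough visible atoms by testing whether the hidden part is stratified, and they ask for further classes of programs with the property.

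This leaves two questions. What can uniquely determined hidden atoms express beyond stratified definitions? And can equivalence be verified once for all inputs?

The second question requires some restriction, since equivalence is undecidable already for Datalog (Shmueli 1993). Fandinno et al. (2023) reduce it to first-order proof search for tight programs whose hidden predicates are defined without recursion or choice rules. Bárány, ten Cate and Otto (2012) decide containment for stratified programs with *guarded negation*. In such programs the variables of each negated atom, and those of each rule head, occur together in a positive body atom. Neither result covers hidden choices or hidden recursion through negation.

We answer both questions for guarded-negation programs, allowing recursion through negation and leaving the heads of choice rules unguarded.

1. A program with at most one stable model on every input can be effectively stratified (Theorem 5.1). Thus having enough visible atoms is the same as having a hidden part equivalent to a stratified one. This property is decidable, and every separable program is visibly equivalent to a program that has it.
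2. Visible equivalence on all inputs is decidable if one of the programs is separable. It is enough that one of them has subexponentially many stable models per visible part (Theorem 6.4).
3. It is undecidable whether the hidden part always has *at least* one stable model. The same holds for equivalence of projected stable models (Proposition 4.3).

We leave open the case in which both programs have exponentially many stable models with a common visible part.

Theorem 5.1 turns an implicit definition into an explicit one, in the manner of Beth's theorem. Without recursion, such a result is known for guarded-negation first-order logic (Bárány, Benedikt and ten Cate 2018). The usual route is Craig interpolation, which fails for the fixpoint extension of that logic (Benedikt, ten Cate and Vanden Boom 2015). Our proof uses the type elimination of Pratt (1979). The idea of reading a definition off the elimination of pairs of types comes from Benedikt, ten Cate and Vanden Boom (2016). Our treatment of recursion is related to Rabin's (1970) work on weak definability of tree languages and to interpolation for propositional dynamic logic (Borzechowski et al. 2026). Here the hypothesis concerns finite inputs only, and the definition obtained must be stratified and remain within a decidable class.

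Sections 2 and 3 fix the syntax and semantics. Section 4 introduces the notions of equivalence and proves the undecidability result. Section 5 presents the stratification theorem, Section 6 applies it to verification, and Section 7 concludes. Four lemmas are proved in Appendix A.

## 2 Programs with Guarded Negation

An *atom* has the form $p(X_1,\dots,X_n)$, where $n\ge 0$ and the variables need not be distinct. Rules contain no constants, function symbols or built-in predicates.

**Definition 2.1.** *Basic rules*, *choice rules* and *constraints* have the respective forms

$$h\leftarrow A,{\sim}B\qquad\qquad \{h\}\leftarrow A,{\sim}B\qquad\qquad \leftarrow A,{\sim}B,$$

where $h$ is an atom, $A$ and $B$ are finite sets of atoms, and every variable of the rule occurs in $A$. The set $A$ *covers* an atom if that atom is nullary or all its variables occur in a single member of $A$. A rule has *guarded negation* if $A$ covers every atom of $B$ and, in the case of a basic rule, also covers $h$.

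**Definition 2.2.** A *GN program* is a finite set of rules with guarded negation over a finite set of predicates, which is partitioned into *input*, *visible* and *hidden* predicates. Input predicates do not occur in heads. The other predicates, and their atoms, are called *defined*.

A program is *stratified* if it consists of basic rules and no cycle of its predicate dependency graph passes through negation (Apt, Blair and Walker 1988).

Positive bodies are unrestricted. For example, the rules $\{\mathit{col}(X,C)\}\leftarrow \mathit{node}(X),\mathit{colour}(C)$ and $\leftarrow \mathit{edge}(X,Y),\mathit{col}(X,C),\mathit{col}(Y,C)$ have guarded negation. An inequality between variables that share no positive atom is not available, and so cardinality constraints are not covered.

**Example 2.3.** Let *edge* and *root* be input predicates, let *sel* be visible, and let all other predicates be hidden. The following rules select a subgraph.

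```
node(X) ← root(X).     node(X) ← edge(X,Y).    node(Y) ← edge(X,Y).
{sel(X,Y)} ← edge(X,Y).
adj(X,Y) ← sel(X,Y).   adj(Y,X) ← sel(X,Y).
```

The program $P_{\rm ex}$ adds rules that require every node to be connected to a root, and guess a two-colouring in which all roots are red.

```
reach(X) ← root(X).    reach(Y) ← reach(X), adj(X,Y).
{red(X)} ← node(X).
← node(X), ~reach(X).          ← root(X), ~red(X).
← adj(X,Y), red(X), red(Y).    ← adj(X,Y), ~red(X), ~red(Y).
```

The program $Q_{\rm ex}$ adds the following rules instead.

```
even(X) ← root(X).
odd(Y) ← even(X), adj(X,Y).    even(Y) ← odd(X), adj(X,Y).
← even(X), odd(X).             ← node(X), ~even(X), ~odd(X).
```

## 3 Stable Model Semantics

Ground atoms are obtained by replacing variables with *elements*. A *structure* is a possibly infinite set of ground atoms, together with a domain containing their elements. We write $\mathrm{el}(a)$ for the set of elements of an atom $a$. A set or tuple of elements is *guarded* in a structure $N$ if it is empty or its elements lie in $\mathrm{el}(a)$ for some $a\in N$. An *instance* is a finite set of ground input atoms.

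A *match* of a set of literals in $N$ is an assignment to its variables that makes all the literals true, with $\sim$ read classically. The *violation* of a constraint is its body. The violation of a basic rule is its body together with ${\sim}h$. A structure is a *model* of a program if no violation has a match in it. In a GN program, the positive atoms of each violation cover its negated atoms.

**Definition 3.1.** The reduct $P^M$ contains $h\leftarrow A$ for each ground instance $h\leftarrow A,{\sim}B$ of a basic rule with $B\cap M=\emptyset$. It also contains $h\leftarrow A$ for each ground instance $\{h\}\leftarrow A,{\sim}B$ of a choice rule with $B\cap M=\emptyset$ and $h\in M$. A model $M$ of $P$ is *stable on* an instance $D$ if it is the least model of $D\cup P^M$. The set of these models is denoted by $\mathrm{SM}(P,D)$.

Stable models use only elements of $D$, and we identify them with their sets of atoms. A stratified program has exactly one stable model on each instance. We use the standard characterization of stability by well-founded support (Fages 1994).

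**Lemma 3.2.** *A finite model $M$ of $P$ is stable on its set of input atoms if and only if its defined atoms can be given positive integer levels with the following property. Each defined $a\in M$ is the head of a ground basic or choice rule whose body is true in $M$ and whose defined positive body atoms have smaller levels than $a$.*

Such a ground rule is said to *support* $a$. The next observation transfers the property of being a model.

**Lemma 3.3.** *Let $N'$ be a model of a GN program, and let $g$ map the domain of a structure $N$ into that of $N'$. Suppose that $b\in N\iff g(b)\in N'$ whenever $\mathrm{el}(b)$ is guarded in $N$. Then $N$ is a model.*

*Proof.* In a match of a violation in $N$, the elements of each literal are guarded. Composing the match with $g$ would therefore give a match in $N'$. ∎

We also need two logics. Formulas of *guarded-negation first-order logic* (GNFO) are built from atoms and equalities by $\wedge$, $\vee$, $\exists$, and negations $\alpha\wedge\neg\varphi$ in which the atomic formula $\alpha$ contains all free variables of $\varphi$. Negated sentences and sentences $\forall\bar x\,(p(\bar x)\to\varphi(\bar x))$ are thus expressible. The logic GNFP adds least fixpoints of systems of equations $Z(\bar x):=p(\bar x)\wedge\varphi(\bar x)$, where fixpoint variables occur positively and are not used as guards. Nullary predicates can be simulated by unary ones that hold everywhere or nowhere.

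**Theorem 3.4** (Bárány, ten Cate and Segoufin 2015). *Every satisfiable GNFO sentence has a finite model. Satisfiability of GNFO and finite satisfiability of GNFP are decidable in doubly exponential time.*

The last assertion builds on Bárány and Bojańczyk (2012).

For a GN program, let $\mathrm{Mod}$ be the GNFO sentence stating that no violation has a match. Given a defined predicate $p$ and a renaming $*$ of the defined predicates, put

$$\mathrm{Sup}^*_p(\bar x)=\bigvee\ \exists\bar y\,\Big(\bar x=\bar t\ \wedge\bigwedge_{a\in A}a\ \wedge\bigwedge_{b\in B}\neg b\ \wedge\bigwedge_{a\in A\text{ defined}}a^*\Big).$$

The disjunction ranges over the basic and choice rules with head $p(\bar t)$, body $A,{\sim}B$ and variables $\bar y$. This is a GNFO formula. The following use of it is similar to the translation of guarded programs by Heymans, Van Nieuwenborgh and Vermeir (2008).

**Proposition 3.5.** *It is decidable whether a GN program has a stable model on some instance.*

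*Proof.* Let the predicates $p^*$ be the least solution of the equations $p^*(\bar x):=p(\bar x)\wedge\mathrm{Sup}_p^*(\bar x)$. By Lemma 3.2, the finite models of $\mathrm{Mod}\wedge\bigwedge_p\forall\bar x\,(p(\bar x)\to p^*(\bar x))$ are the stable models, up to unused domain elements. Apply Theorem 3.4. ∎

## 4 Notions of Equivalence

### 4.1 Visible Equivalence

Programs being compared are assumed to have the same input predicates and the same visible predicates. The *visible part* $M_{\rm v}$ of a stable model $M$ consists of its input and visible atoms. For a finite set $I$ of such atoms, let $\#_P(I)$ be the number of stable models of $P$ with visible part $I$.

**Definition 4.1.** Programs $P$ and $Q$ are *visibly equivalent*, written $P\equiv_{\rm v}Q$, if $\#_P(I)=\#_Q(I)$ for all $I$. They are *projectively equivalent* if $\#_P(I)>0\iff\#_Q(I)>0$ for all $I$.

Thus $P\equiv_{\rm v}Q$ says that on every instance there is a bijection between the stable models that preserves visible parts.

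**Example 4.2.** We have $P_{\rm ex}\equiv_{\rm v}Q_{\rm ex}$. When all nodes are reachable, an admissible colouring exists exactly when no node is reached by walks of both parities. The red nodes are then the even ones.

### 4.2 Preliminary Analysis of the Verification Problem

Proposition 3.5 does not by itself decide equivalence. A counter-example may have to establish that a program has *no* stable model with a given visible part. This additional quantifier is enough for undecidability.

**Proposition 4.3.** *It is undecidable whether a GN program without constraints or visible predicates has a stable model on every instance. Hence projective equivalence of GN programs is undecidable, even when one program is empty.*

*Proof.* It is undecidable whether a finite set of tiles admits a tiling of the plane that is periodic in both directions (Gurevich and Koryakov 1972). Take binary input predicates *east* and *north*, and a unary input predicate $t$ for each tile. Define *node* to hold for all elements of input atoms, and add the following rules.

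```
some ← node(X).         tiled(X) ← t(X).       (for each tile t)
hasE(X) ← east(X,Y).    hasN(X) ← north(X,Y).
{red(X)} ← node(X).
flaw ← ~some.                   flaw ← node(X), ~tiled(X).
flaw ← node(X), ~hasE(X).       flaw ← node(X), ~hasN(X).
flaw ← east(X,Y), t(X), t'(Y).     (t, t' horizontally incompatible)
flaw ← north(X,Y), t(X), t'(Y).    (t, t' vertically incompatible)
flaw ← east(X,Y), north(Y,Z), north(X,U), east(U,W), red(Z), ~red(W).
f ← ~flaw, ~f.
```

A stable model exists exactly when some choice of *red* derives *flaw*. Hence an instance has no stable model exactly when it is nonempty, every element has a tile and both successors, adjacent tiles are compatible, and every east–north path ends at the same element as every north–east path with the same start.

A periodic tiling yields such an instance on a torus. Conversely, given such an instance, choose successor functions $e$ and $n$ and one tile per element. The functions commute. By finiteness, $e^{2k}=e^k$ and $n^{2k}=n^k$ for some $k\ge1$. For any element $x$, the tiles of $e^in^j(x)$ with $i,j\ge k$ form a valid pattern of period $k$ in both directions.

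Finally, the empty program has a stable model on every instance. ∎

### 4.3 Programs Having Enough Visible Atoms

We now state the two conditions of Janhunen and Oikarinen (2007) for all instances at once. The *hidden part* $P_{\rm h}$ consists of the rules of $P$ with hidden heads, with all non-hidden predicates treated as input predicates.

**Definition 4.4.** A program $P$

1. has *enough visible atoms* if $P_{\rm h}$ has exactly one stable model on every instance;
2. is *separable* if $\#_P(I)\le1$ for all $I$;
3. is *unambiguous* if it has at most one stable model on every instance.

The first condition implies the second, since every stable model $M$ of $P$ is a stable model of $P_{\rm h}$ on $M_{\rm v}$. The converse fails for $P_{\rm ex}$, whose hidden part allows every choice of *red*.

Separability reduces to unambiguity. Form $\widehat P$ by replacing each visible predicate $v$ with a new hidden predicate $v'$, making $v$ an input predicate, and adding the constraints $\leftarrow v(\bar X),{\sim}v'(\bar X)$ and $\leftarrow v'(\bar X),{\sim}v(\bar X)$. Then

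$$|\mathrm{SM}(\widehat P,I)|=\#_P(I).\tag{1}$$

**Proposition 4.5.** *Unambiguity and separability of GN programs are decidable.*

*Proof.* Join the program with a copy in which each defined predicate $p$ is renamed to a new predicate $\tilde p$. Add $\mathit{diff}\leftarrow p(\bar X),{\sim}\tilde p(\bar X)$ for each $p$, and the constraint $\leftarrow{\sim}\mathit{diff}$. The result has a stable model on some instance exactly when the original program is not unambiguous. Apply Proposition 3.5 and (1). ∎

Choice rules may relate elements that are unrelated in the input. An unambiguous program cannot make use of this freedom.

**Lemma 4.6.** *If $\Pi$ is an unambiguous GN program and $M\in\mathrm{SM}(\Pi,D)$, then every set guarded in $M$ is guarded in $D$.*

## 5 Stratification of Hidden Atoms

**Theorem 5.1.** *Given an unambiguous GN program $\Pi$, one can compute a stratified GN program $\mathrm{Str}(\Pi)$ with the same input predicates. It has a nullary predicate $\mathit{ok}$ and a predicate $p^\circ$ for each defined predicate $p$ of $\Pi$. On every instance $D$, its stable model $K$ has the following properties.*

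1. *$\mathit{ok}\in K$ if and only if $\Pi$ has a stable model on $D$.*
2. *If $M$ is that stable model, then $a\in M\iff a^\circ\in K$ for every defined ground atom $a$.*

*The size of $\mathrm{Str}(\Pi)$ is at most doubly exponential in that of $\Pi$.*

The program $\mathrm{Str}(\Pi)$ keeps, for each guarded tuple, a set of candidate descriptions of that tuple in the stable model. Successive strata discard candidates. To bound the number of strata independently of the instance, we compute in advance which *pairs* of descriptions can still be confused after each round. If a pair that disagrees on an atom is never eliminated, we obtain an instance with two stable models.

### 5.1 Types

Fix a GN program $\Pi$, and let $w$ be its largest arity. A *query* is either a subset of a violation whose positive atoms cover its negated atoms, or a single atom $p(X_1,\dots,X_n)$ with distinct variables, one for each predicate $p$.

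**Definition 5.2.** Let $\bar u=(u_1,\dots,u_l)$ be a tuple of distinct elements of a structure $N$, with $0\le l\le w$. Its *type* $\mathrm{tp}_N(\bar u)$ consists of the length $l$ and all pairs $(q,\alpha)$ such that

- $q$ is a query and $\alpha$ is a partial map from its variables to $\{1,\dots,l\}$, and
- $q$ has a match $\mu$ in $N$ with $\mu(X)=u_{\alpha(X)}$ wherever $\alpha$ is defined.

From now on we consider only types realized in models of $\Pi$. A type determines which atoms over the tuple are true, including the nullary ones. It also carries enough information to join models.

**Lemma 5.3.** *Let $N_1$ and $N_2$ be models of $\Pi$ whose domains intersect exactly in the elements of $\bar u$, and let $\mathrm{tp}_{N_1}(\bar u)=\mathrm{tp}_{N_2}(\bar u)$. Then $N_1\cup N_2$ is a model. Each $N_i$ is an induced substructure of it, and tuples of $N_i$ keep their types.*

For an atom $a$, ground or not, let $c(a)$ list its distinct arguments in order of first occurrence. Its *pattern* $[a]$ is obtained by replacing the $i$-th entry of $c(a)$ with $i$. For instance, $a=p(Y,X,Y)$ has $c(a)=(Y,X)$ and $[a]=p(1,2,1)$. A *goal* of a type $\tau$ of length $l$ is a pattern of a defined atom that uses exactly the positions $1,\dots,l$ and is true according to $\tau$. Goals are the atoms that need support.

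### 5.2 Elimination of Pairs of Types

A *variant* is a basic or choice rule of $\Pi$ in which some variables, possibly none, have been identified. Its *cells* are the tuples of distinct variables that occur together in the head or in one positive body atom. The empty tuple is a cell.

**Definition 5.4.** A *labelling* of a variant is a map $\lambda$ from its cells to types with the following property. There are a model $N$ of $\Pi$ and an assignment $g$ of the variables, injective on each cell, such that $\lambda(c)=\mathrm{tp}_N(g(c))$ for every cell $c$. We call $(N,g)$ a *host* of $\lambda$. The labelling is *firing* if $g$ makes the head and the body true in $N$.

Each literal of the variant lies within a cell, so being firing does not depend on the host.

**Definition 5.5.** For a set $S$ of pairs of types, $\mathrm{Der}(S)$ is the least set of triples closed under the following condition. Take a variant with head $h$, a firing labelling $\lambda$ of it, and any labelling $\kappa$ of it. If

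- $(\lambda(c),\kappa(c))\in S$ for every cell $c$, and
- $(\lambda(c(a)),\kappa(c(a)),[a])\in\mathrm{Der}(S)$ for every defined positive body atom $a$,

then $(\lambda(c(h)),\kappa(c(h)),[h])\in\mathrm{Der}(S)$.

Let $S_0$ consist of the pairs of types that have equal length and agree on input atoms. Let $S_{n+1}$ consist of those $(\tau,\rho)\in S_n$ for which

$$(\tau,\rho,\gamma)\in\mathrm{Der}(S_n)\ \text{ for all goals }\gamma\text{ of }\tau,\qquad(\rho,\tau,\gamma)\in\mathrm{Der}(S_n)\ \text{ for all goals }\gamma\text{ of }\rho.$$

Let $m$ be the least index with $S_m=S_{m+1}$.

Informally, $(\tau,\rho,\gamma)\in\mathrm{Der}(S)$ says that the goal $\gamma$ of $\tau$ has a finite derivation on which a second model can start from the type $\rho$, with all pairs of types along the way belonging to $S$. Each $S_n$ is symmetric.

**Lemma 5.6.** *If $(\tau,\rho)\in S_m$ and some goal of $\tau$ is not a goal of $\rho$, then $\Pi$ has two stable models on some instance.*

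### 5.3 The Stratified Program

We use new predicates $\theta^n_\tau$ and $\delta^n_{\tau,\gamma}$, whose arity is the length of $\tau$. The first says that $\tau$ is still a candidate in round $n$. The second says that its goal $\gamma$ can be derived using candidates of round $n$.

**Definition 5.7.** The program $\mathrm{Str}(\Pi)$ consists of the following rules. In Items 2, 4 and 5, $\bar X=(X_1,\dots,X_l)$, where $l$ is the length of $\tau$.

1. The fact $\mathit{in}_0$ and the rule $\mathit{eq}(X,X)\leftarrow\mathit{in}_1(X)$. For each input predicate $e$ and each nonempty tuple $(Y_{i_1},\dots,Y_{i_l})$ of distinct variables among $Y_1,\dots,Y_k$, the rule $\mathit{in}_l(Y_{i_1},\dots,Y_{i_l})\leftarrow e(Y_1,\dots,Y_k)$.

2. For each type $\tau$, a rule with head $\theta^0_\tau(\bar X)$. Its body contains $\mathit{in}_l(\bar X)$, the literals ${\sim}\mathit{eq}(X_i,X_j)$ for $i<j$, and all positive and negative input literals over $\bar X$ that are true according to $\tau$.

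3. For each $n<m$ and each firing labelling $\lambda$ of a variant with head $h$ and positive body $A$, the rule
$$\delta^n_{\lambda(c(h)),[h]}(c(h))\leftarrow\{\theta^n_{\lambda(c)}(c)\mid c\text{ a cell}\},\ \{\delta^n_{\lambda(c(a)),[a]}(c(a))\mid a\in A\text{ defined}\}.$$

4. For each $n<m$ and each type $\tau$, a rule with head $\theta^{n+1}_\tau(\bar X)$. Its body contains
   - $\theta^n_\tau(\bar X)$;
   - $\delta^n_{\tau,\gamma}(\bar X)$ for every goal $\gamma$ of $\tau$;
   - ${\sim}\delta^n_{\rho,\gamma}(\bar X)$ for every type $\rho$ of length $l$ and every goal $\gamma$ of $\rho$ with $(\rho,\tau,\gamma)\notin\mathrm{Der}(S_n)$.

5. For each goal $p(i_1,\dots,i_k)$ of a type $\tau$, the rule $p^\circ(X_{i_1},\dots,X_{i_k})\leftarrow\theta^m_\tau(\bar X)$.

6. The following rules, where the renamings $\circ$ and $\bullet$ leave input predicates unchanged:
   - $h^\bullet\leftarrow h^\circ,A^\bullet,{\sim}B^\circ$ for each basic or choice rule of $\Pi$;
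   - $\mathit{bad}\leftarrow q^\circ$ for each violation $q$;
   - $\mathit{bad}\leftarrow p^\circ(\bar Y),{\sim}p^\bullet(\bar Y)$ for each defined predicate $p$;
   - $\mathit{ok}\leftarrow{\sim}\mathit{bad}$.

Item 4 discards a candidate $\tau$ if one of its goals has no derivation, or if the instance contains a derivation that is incompatible with $\tau$. Item 6 checks the stability of the computed interpretation, following the test of Janhunen and Oikarinen (2007).

All these rules have guarded negation. The program is stratified in the order

$$\mathit{in},\ \mathit{eq},\ \theta^0,\ \delta^0,\ \theta^1,\ \dots,\ \theta^m,\ p^\circ,\ p^\bullet,\ \mathit{bad},\ \mathit{ok}.$$

**Lemma 5.8.** *Let $\Pi$ be unambiguous, let $M\in\mathrm{SM}(\Pi,D)$, and let $K$ be the stable model of $\mathrm{Str}(\Pi)$ on $D$. For every $n\le m$:*

(a) *If $\bar u$ is a tuple of distinct elements guarded in $M$, and $\tau=\mathrm{tp}_M(\bar u)$, then $\theta^n_\tau(\bar u)\in K$.*

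(b) *If $\theta^n_\tau(\bar u)\in K$, then $\bar u$ consists of distinct elements and $(\tau,\mathrm{tp}_M(\bar u))\in S_n$.*

*Proof of Theorem 5.1.* Let $M\in\mathrm{SM}(\Pi,D)$, and let $a$ be a defined ground atom. If $a\in M$, then $[a]$ is a goal of $\mathrm{tp}_M(c(a))$. Lemma 5.8(a) and Item 5 give $a^\circ\in K$.

Conversely, let $a^\circ\in K$. Then $\theta^m_\tau(c(a))\in K$ for some type $\tau$ with goal $[a]$. By Lemma 5.8(b), $(\tau,\mathrm{tp}_M(c(a)))\in S_m$. Since $\Pi$ is unambiguous, Lemma 5.6 shows that $[a]$ is a goal of $\mathrm{tp}_M(c(a))$. Hence $a\in M$, which proves the second property.

For an arbitrary instance $D$, let $N=D\cup\{a\mid a\text{ is defined and }a^\circ\in K\}$. The atoms $a^\bullet$ record the defined atoms of $N$ that have a well-founded support in $N$. By Lemma 3.2, $\mathit{ok}\in K$ exactly when $N$ is stable on $D$. If a stable model exists, it equals $N$ by the second property. This proves the first.

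For computability, note that a proposed labelling has a host exactly when a certain GNFO sentence is satisfiable. The sentence asserts $\mathrm{Mod}$ and the existence of values for the variables such that each cell has distinct entries and the proposed type. A new predicate on each cell guards the inequalities and the negated queries. Realizability of a type is the case of a single cell. Thus Theorem 3.4 yields all types and labellings, and the sets $S_n$ are then obtained by finite computations.

The numbers of pairs $(q,\alpha)$, of variants and of cells are at most exponential in the size of $\Pi$. The numbers of types and labellings are therefore at most doubly exponential, and so is $m\le|S_0|$. The size bound follows. ∎

Some restriction such as guarded negation is necessary. On finite structures, every fixpoint query is a component of a pair of queries that is implicitly definable in first-order logic (Kolaitis 1990). An unrestricted program can guess the pair and check the defining sentence, which gives exactly one stable model. Yet some fixpoint queries are computed by no stratified program (Kolaitis 1991).

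**Corollary 5.9.** *A GN program $P$ has enough visible atoms if and only if some stratified GN program has, on every instance, the same stable models as $P_{\rm h}$ after restriction to the predicates of $P_{\rm h}$. It is decidable whether this is the case.*

*Proof.* The "if" direction is immediate. For the converse, take $\mathrm{Str}(P_{\rm h})$ and rename each $p^\circ$ to $p$.

To decide the property, first test whether $P_{\rm h}$ is unambiguous. If so, test whether $\mathrm{Str}(P_{\rm h})\cup\{\leftarrow\mathit{ok}\}$ has a stable model on some instance. The program $P$ has enough visible atoms exactly when the first answer is yes and the second is no. Propositions 4.5 and 3.5 provide the two tests. ∎

So it is decidable whether the hidden part always has exactly one stable model, although by Proposition 4.3 it is undecidable whether it always has at least one.

**Corollary 5.10.** *Every separable GN program can be effectively transformed into a visibly equivalent GN program whose hidden part is stratified.*

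*Proof.* Let a new hidden predicate *dom* collect the elements of input atoms. For each visible predicate $v$, take the rule $\{v(X_1,\dots,X_k)\}\leftarrow\mathit{dom}(X_1),\dots,\mathit{dom}(X_k)$. Add $\mathrm{Str}(\widehat P)$, with its defined predicates hidden, and the constraint $\leftarrow{\sim}\mathit{ok}$.

By the splitting theorem (Lifschitz and Turner 1994), every choice of visible atoms has exactly one extension to the hidden predicates. By (1) and Theorem 5.1, the constraint accepts the resulting visible part $I$ exactly when $\#_P(I)=1$. ∎

## 6 Translation-Based Verification

The stratification theorem allows the search for counter-examples to be expressed as a GN program. For a separable GN program $Q$, define

$$\mathrm{EQT}(P,Q)=P\ \cup\ \mathrm{Str}(\widehat Q)\ \cup\ \{\leftarrow\mathit{ok}\},$$

where the defined predicates of $\mathrm{Str}(\widehat Q)$ are new. The translation does not depend on the instance.

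**Theorem 6.1.** *Let $P$ and $Q$ be GN programs with $Q$ separable. Then $\mathrm{EQT}(P,Q)$ has a stable model on $D$ if and only if there is $M\in\mathrm{SM}(P,D)$ such that no $N\in\mathrm{SM}(Q,D)$ satisfies $N_{\rm v}=M_{\rm v}$.*

*Proof.* By splitting, the stable models of $P\cup\mathrm{Str}(\widehat Q)$ on $D$ are the models $M\in\mathrm{SM}(P,D)$, each extended by the stable model of $\mathrm{Str}(\widehat Q)$ on $M_{\rm v}$. By (1) and Theorem 5.1, this extension omits *ok* exactly when $\#_Q(M_{\rm v})=0$. ∎

**Corollary 6.2.** *Visible equivalence is decidable for pairs of GN programs of which at least one is separable.*

*Proof.* Test both programs for separability. If only one is separable, they are inequivalent. Otherwise they are equivalent exactly when neither $\mathrm{EQT}(P,Q)$ nor $\mathrm{EQT}(Q,P)$ has a stable model on any instance. Apply Proposition 3.5. ∎

### 6.1 Beyond Separability

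Visible equivalence also compares multiplicities greater than one. Define the *ambiguity* of $P$ by $\mathrm{amb}_P(n)=\max\{\#_P(I)\mid |I|\le n\}$. For GN programs, it has only two possible kinds of growth.

**Proposition 6.3.** *For a GN program $P$, either $\mathrm{amb}_P$ is bounded, or there is $d\ge1$ with $\mathrm{amb}_P(n)\ge2^{\lfloor n/d\rfloor}$ for all $n$. It is decidable which case holds. In the first case, one can compute finitely many unambiguous GN programs $\Pi_\Gamma$ such that*

$$\#_P(I)=\sum_\Gamma|\mathrm{SM}(\Pi_\Gamma,I)|\quad\text{for all }I.\tag{2}$$

*Proof.* Let $\Pi=\widehat P$. For each query $q$ of $\Pi$, add a rule $s_q\leftarrow q$ with a new nullary predicate $s_q$. For a set $\Gamma$ of queries, obtain $\Pi_\Gamma$ by further adding $\leftarrow{\sim}s_q$ for $q\in\Gamma$ and $\leftarrow s_q$ for $q\notin\Gamma$. The stable models of $\Pi_\Gamma$ correspond to those stable models of $\Pi$ in which exactly the queries of $\Gamma$ have matches. Hence (2) holds. We can test whether all $\Pi_\Gamma$ are unambiguous, and if they are, $\mathrm{amb}_P$ is bounded.

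Otherwise, $\Pi$ has distinct stable models $M$ and $M'$ on some instance $I$ in which the empty tuple has the same type. They agree on nullary atoms, so they differ on an atom with elements, and $I\ne\emptyset$. Take $t$ copies of $I$ with disjoint elements, and put a copy of either $M$ or $M'$ on each. By Lemma 5.3, applied to the empty tuple, the union is a model in which every copy is induced. All supporting rules therefore remain applicable. Keep the levels of the copies, giving each nullary atom its least level among them. Lemma 3.2 shows that the union is stable.

We obtain $2^t$ stable models on an instance with at most $t|I|$ atoms, so $d=|I|$ works. ∎

**Theorem 6.4.** *Visible equivalence is decidable for pairs of GN programs of which at least one has ambiguity $2^{o(n)}$. Projective equivalence is decidable when both have such ambiguity. These conditions are themselves decidable.*

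*Proof.* By Proposition 6.3, ambiguity $2^{o(n)}$ is the same as bounded ambiguity, and it can be tested. If only one of $P$ and $Q$ has it, they are not visibly equivalent.

Suppose that both have it. Take the union of the programs $\mathrm{Str}(\Pi_\Gamma)$ obtained from $P$ and from $Q$, with pairwise disjoint defined predicates. By (2), on an instance $I$ exactly $\#_P(I)$ of the *ok* atoms belonging to $P$ are true, and exactly $\#_Q(I)$ of those belonging to $Q$. For every truth assignment to these finitely many atoms in which the two numbers agree, add a constraint excluding that assignment. The resulting GN program has a stable model on some instance exactly when $P\not\equiv_{\rm v}Q$. Apply Proposition 3.5.

For projective equivalence, exclude instead the assignments in which the two numbers are both zero or both positive. ∎

All these procedures run in elementary time. Also, for a fixed GN program of subexponential ambiguity, $\#_P(I)$ is computable in time polynomial in $|I|$, since it can be read off a fixed stratified program. Without the assumption on ambiguity, deciding whether $\#_P(I)>0$ can be NP-complete, as a hidden three-colouring shows.

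## 7 Conclusion

Under guarded negation, hidden atoms that are uniquely determined on all inputs can always be defined by stratified rules. Up to visible equivalence, the separable programs, the programs with enough visible atoms, and the programs with a stratified hidden part therefore form a single class. For this class, the translation-based method becomes a decision procedure that covers all finite inputs at once.

Several questions remain.

- We do not know whether visible equivalence is decidable when both GN programs have exponential ambiguity. Proposition 4.3 does not settle this, because its reduction does not control the number of stable models.
- Cardinality constraints and disjunctive heads are not covered. Our proof adds derivations freely, which can violate an upper bound on a count, and it relies on support by single rules.
- We have not determined the exact complexity of the decision problems, or whether the doubly exponential size of $\mathrm{Str}(\Pi)$ is necessary. An implementation would have to generate types on demand.

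## Appendix A Proofs

### Proof of Lemma 4.6

Suppose that some set is guarded in $M$ but not in $D$. Extend it to a set $G$ that is maximal among the sets guarded in $M$. Then $G$ is nonempty, is the set of elements of an atom of $M$, and is not guarded in $D$.

Replace each element $u$ by two elements $(u,0)$ and $(u,1)$, and let $\pi$ be the projection to the first coordinate. Define

$$N_1=\{b\mid \pi(b)\in M\text{ and }\pi\text{ is injective on }\mathrm{el}(b)\},\qquad N_2=\{b\in N_1\mid\mathrm{el}(b)\ne G_0\},$$

where $G_0=G\times\{0\}$. These finite structures are distinct. They have the same input atoms, because $G$ is not guarded in $D$. By the maximality of $G$, no atom of $N_2$ contains all elements of $G_0$. We show that both structures are stable, which contradicts unambiguity.

Let $N$ be either of them. If $\mathrm{el}(b)$ is guarded in $N$, then $\pi$ is injective on it, and in the case $N=N_2$ it differs from $G_0$. Thus $b\in N\iff\pi(b)\in M$. By Lemma 3.3, $N$ is a model.

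Give each defined $a\in N$ the level of $\pi(a)$ in $M$, and take a ground rule supporting $\pi(a)$. Lift this rule by sending each element of $\pi(a)$ to its copy in $a$, and every other element $u$ to $(u,1)$. The lifted rule has head $a$. Its positive body lies in $N_1$, and its negated atoms lie outside $N_1$.

If $N=N_2$, no positive body atom has been removed. Indeed, every element of the lifted rule with second coordinate $0$ occurs in $a$, so a removed atom would give $G_0\subseteq\mathrm{el}(a)$. Hence the lifted rule supports $a$ in $N$, and Lemma 3.2 applies. ∎

### Proof of Lemma 5.3

Let $N=N_1\cup N_2$. The two structures agree on all atoms over $\bar u$, including nullary atoms. Each is therefore induced in $N$, and its matches remain matches in $N$.

Let $\mu$ be a match of a query $q$ in $N$. We construct a match in $N_1$ that agrees with $\mu$ on every variable that $\mu$ sends into the domain of $N_1$.

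Let $q_1$ consist of the positive literals of $q$ whose images lie in $N_1$, together with the negative literals that they cover. Let $q_2=q\setminus q_1$. Every negative literal of $q_2$ is covered by a positive literal of $q_2$. If $q_2$ is empty, $\mu$ is already a match in $N_1$. Otherwise $q_2$ is a query, and $\mu$ restricts to a match of $q_i$ in $N_i$ for $i=1,2$.

Any variable of $q_2$ that $\mu$ sends into the domain of $N_1$ is sent into $\bar u$. Since the types of $\bar u$ are equal, $q_2$ has a match $\mu'$ in $N_1$ that agrees with $\mu$ on all these variables. They include the variables shared by $q_1$ and $q_2$. Using $\mu$ on $q_1$ and $\mu'$ on $q_2$ gives the required match.

It follows that tuples of $N_1$ keep their types and that no violation has a match in $N$. The argument for $N_2$ is symmetric. ∎

### Proof of Lemma 5.6

Let $\gamma$ be a goal of $\tau$ but not of $\rho$. We first construct two possibly infinite models with the same input atoms and with supports of bounded depth. We then pass to finite models.

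The *rank* of a triple in $\mathrm{Der}(S_m)$ is the stage, counted from $1$, at which it enters this inductively defined set. Let $R$ bound all ranks. For each triple, fix a *witness*: a variant with labellings $\lambda$ and $\kappa$ that produces the triple, as in Definition 5.5, from triples of smaller rank.

**Step 1: a tree of witnesses.** Each node $x$ of the tree carries a copy of a variant, whose variables are now regarded as distinct elements, and two labellings $\lambda^1_x$ and $\lambda^2_x$. The pair of labels of every cell belongs to $S_m$.

The root carries the witness of $(\tau,\rho,\gamma)$, with $\lambda^1=\lambda$ and $\lambda^2=\kappa$. This triple belongs to $\mathrm{Der}(S_m)$ because $S_m=S_{m+1}$.

Consider a node $x$, a cell $c$ of $x$, indices $\{i,j\}=\{1,2\}$, and a goal $\gamma'$ of $\lambda^i_x(c)$. Again because $S_m=S_{m+1}$, the triple $(\lambda^i_x(c),\lambda^j_x(c),\gamma')$ belongs to $\mathrm{Der}(S_m)$. Add a child carrying its witness, with $\lambda^i=\lambda$ and $\lambda^j=\kappa$. Identify the head cell $c(h)$ of the child with $c$, and let all its other elements be new. Both labels of the shared cell agree in the parent and the child. Do this for all $x$, $c$, $i$ and $\gamma'$.

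For $i=1,2$, let $U^i$ consist of all atoms that are true on some cell $c$ of some node $x$ according to $\lambda^i_x(c)$. Since $S_m\subseteq S_0$, the structures $U^1$ and $U^2$ have the same input atoms.

**Step 2: each $U^i$ is a model.** Choose a host $(N_x,g_x)$ of $\lambda^i_x$ for every node $x$. Join these hosts in breadth-first order. When adding the host of a child, identify the image of its head cell with the image of the shared cell in the parent's host, and keep all its other elements new. The identified tuples have equal types.

By Lemma 5.3, every stage is a model, is induced in the next stage, and preserves types. Let $N$ be the union of the stages. A match in $N$ involves finitely many elements and is thus a match in some stage. So $N$ is a model in which every $N_x$ is induced. The maps $g_x$ agree on shared cells and combine into one map $g$.

For an atom $b$ over the elements of a cell $c$ of a node $x$, we have

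$$b\in U^i\iff g(b)\in N\iff b\text{ is true according to }\lambda^i_x(c).\tag{3}$$

Indeed, if $b\in U^i$, then some label makes $b$ true, so $g(b)$ belongs to the corresponding host and hence to $N$. If $g(b)\in N$, then $g(b)\in N_x$ because $N_x$ is induced, so $\lambda^i_x(c)$ makes $b$ true. The latter implies $b\in U^i$ by definition.

Every set guarded in $U^i$ lies within a cell. Hence (3) and Lemma 3.3 show that $U^i$ is a model. At the root, (3) also shows that the head atom belongs to $U^1$ but not to $U^2$.

**Step 3: supports of bounded depth.** Let $a\in U^i$ be a defined atom, and let $j=3-i$. Cells are closed under subtuples and reordering, so $c(a)$ is a cell of some node. For every such node $x$, (3) shows that $[a]$ is a goal of $\lambda^i_x(c(a))$. Define the level of $a$ as the least rank of

$$\big(\lambda^i_x(c(a)),\ \lambda^j_x(c(a)),\ [a]\big)$$

over these nodes. It is at most $R$.

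A node attaining the minimum has a child carrying the witness of this triple. The rule at that child has head $a$, and its $i$-th labelling is firing. By (3), its body is true in $U^i$. Its defined positive body atoms have triples of smaller rank, and hence smaller levels.

**Step 4: finite models.** Take two copies $p_1,p_2$ of each defined predicate $p$, sharing the input predicates, and new predicates $p_i^0,\dots,p_i^R$. Let $\Psi$ be the conjunction of the following GNFO sentences:

- $\mathrm{Mod}$, for each of the two copies;
- $\neg\exists\bar x\,p_i^0(\bar x)$ and $\forall\bar x\,(p_i(\bar x)\to p_i^R(\bar x))$, for all $p$ and $i$;
- $\forall\bar x\,(p_i^n(\bar x)\to\mathrm{Sup}^{\,n-1}_{p_i}(\bar x))$, for all $p$, $i$ and $1\le n\le R$;
- $\bigvee_p\exists\bar x\,(p_1(\bar x)\wedge\neg p_2(\bar x))$.

Here $\mathrm{Sup}^{\,n-1}_{p_i}$ is the support formula of the $i$-th copy, under the renaming that adds the superscript $n-1$.

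Interpret the two copies by $U^1$ and $U^2$, and $p_i^n$ by the atoms of level at most $n$. Steps 1–3 show that this satisfies $\Psi$. By Theorem 3.4, $\Psi$ has a finite model. Its two copies are distinct models of $\Pi$ with the same input atoms. In each copy, give a true defined atom $p_i(\bar u)$ as its level the least $n$ for which $p_i^n(\bar u)$ holds. By Lemma 3.2, both models are stable. ∎

### Proof of Lemma 5.8

We use induction on $n$ and prove two further assertions for $n<m$.

(c) If $a\in M$ is defined and $\tau=\mathrm{tp}_M(c(a))$, then $\delta^n_{\tau,[a]}(c(a))\in K$.

(d) If $\delta^n_{\tau,\gamma}(\bar u)\in K$, then $(\tau,\mathrm{tp}_M(\bar u),\gamma)\in\mathrm{Der}(S_n)$.

For $n=0$, assertion (a) follows from Lemma 4.6 and Items 1 and 2 of Definition 5.7. Assertion (b) follows from the same items and the definition of $S_0$.

**(a) implies (c).** Use induction on the level of $a$. A ground rule supporting $a$ is the image of a variant under an injective assignment $g$. The map $\lambda(c)=\mathrm{tp}_M(g(c))$ is a firing labelling. Every $g(c)$ is guarded in $M$, since the head and the positive body atoms belong to $M$. In the corresponding rule of Item 3, the $\theta$-atoms hold by (a), and the $\delta$-atoms hold by the induction on levels. Its head is the required atom.

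**(b) implies (d).** Use induction on the derivation of the $\delta$-atom in $K$. Its last step applies a rule of Item 3, for a firing labelling $\lambda$, under some assignment $g$. By (b), $g$ is injective on each cell. Since $M$ is a model, $\kappa(c)=\mathrm{tp}_M(g(c))$ is a labelling of the same variant. Again by (b), $(\lambda(c),\kappa(c))\in S_n$ for all cells. The induction hypothesis supplies the triples for the defined positive body atoms. Definition 5.5 now gives the triple for the head.

**Assertion (a) for $n+1$.** Let $\bar u$ be a tuple of distinct elements guarded in $M$, and let $\tau=\mathrm{tp}_M(\bar u)$. The positive body of the rule for $\theta^{n+1}_\tau$ holds at $\bar u$, by (a) and (c) for $n$. If $\delta^n_{\rho,\gamma}(\bar u)\in K$, then (d) gives $(\rho,\tau,\gamma)\in\mathrm{Der}(S_n)$, so this atom is not negated in the rule. The negative body therefore holds too, and $\theta^{n+1}_\tau(\bar u)\in K$.

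**Assertion (b) for $n+1$.** Let $\theta^{n+1}_\tau(\bar u)\in K$, so that the body of its rule holds at $\bar u$. By (b) for $n$, the elements of $\bar u$ are distinct and $(\tau,\rho)\in S_n$, where $\rho=\mathrm{tp}_M(\bar u)$.

For each goal $\gamma$ of $\tau$, the body contains $\delta^n_{\tau,\gamma}(\bar u)$. Hence $(\tau,\rho,\gamma)\in\mathrm{Der}(S_n)$ by (d). For each goal $\gamma$ of $\rho$, assertion (c) gives $\delta^n_{\rho,\gamma}(\bar u)\in K$. This atom cannot be negated in the body, so $(\rho,\tau,\gamma)\in\mathrm{Der}(S_n)$. Thus $(\tau,\rho)\in S_{n+1}$. ∎
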